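# Removing Unknown Off-Target Effects Without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to recover the distribution that an intervention would have produced had it hit only its intended targets. The data come from several reagents that share an on-target effect and have unknown off-target effects, as with the guides of a gene knockout screen. We assume no parametric form, no knowledge of the causal DAG, and no faithfulness condition. When the off-target interventions are perfect, the on-target distribution is identifiable provided that each variable is hit by fewer than half of the guides, and this threshold is sharp. A greedy permutation algorithm recovers it with $O(mp^2)$ tests from $m$ guides on any DAG with $p$ nodes. With observational data, two knockout guides per gene identify the entire causal model. For discrete data with sparse off-target effects, we obtain a uniform rate of $\sqrt{\log p/n}$ with no signal-strength condition. For general imperfect off-target interventions, no number of guides suffices, and pooling the guides attains the optimal error of order $1/\sqrt m$.

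## 1 INTRODUCTION

Interventions are performed to answer questions such as "what happens to a cell when this gene is disabled?" The data often answer a different question, because the reagent also acts on other genes (Fu et al., 2013). The standard laboratory safeguard is to use several reagents, or *guides*, for each gene and to trust the effects they have in common (Echeverri et al., 2006). It is not clear when this safeguard works. Off-target effects propagate through the network and interact with the intended effect, so every guide may be wrong about the same phenotype.

Many methods learn a causal directed acyclic graph (DAG) from interventions with unknown targets. Squires, Wang and Uhler (2020) showed that the targets are identifiable under *direct $\mathcal I$-faithfulness*. They also gave a greedy permutation algorithm, UT-IGSP, which is consistent under the stronger *$\mathcal I$-faithfulness* assumption. The nonparametric guarantees of Mooij et al. (2020), Jaber et al. (2020) and Brouillard et al. (2020) rest on similar assumptions. Other methods use linear or additive-noise models (Varıcı et al., 2021; Chen et al., 2023; Xu et al., 2026). Mazaheri et al. (2026) weaken faithfulness for perfect interventions on chosen targets.

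These methods suggest first locating the off-target effects and then undoing them. Without faithfulness, the first step is impossible in general. Uniform finite-sample guarantees for it require a quantitative form of faithfulness, and such conditions are restrictive (Robins et al., 2003; Uhler et al., 2013). In this paper, we show that off-target effects can be removed even when they cannot be located.

We make the following contributions:

- We prove that any number of unknown perfect off-target interventions can be removed exactly, under a sharp condition on their overlap. Three guides with disjoint off-targets suffice. For knockouts with observational data, two suffice.
- We give a greedy algorithm that does this with polynomially many tests on every DAG and never backtracks.
- We prove a stability bound that does not depend on the number of variables. It yields uniformly consistent estimation in high dimensions.
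- We determine the optimal error for imperfect off-target interventions. It is positive for every number of guides, even for Gaussian shifts that satisfy direct $\mathcal I$-faithfulness.

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 Causal DAG model

Let $X=(X_1,\dots,X_p)$ be fully observed. All densities are strictly positive with respect to a fixed product of $\sigma$-finite measures, and identities between them hold almost everywhere. For a permutation $\pi$ of $[p]$, let $\mathrm{pre}_\pi(j)$ be the set of nodes before $j$. Every density has a unique factorization into conditional densities along $\pi$:
$$f=\prod_j f_j,\qquad f_j:=f(x_j\mid x_{\mathrm{pre}_\pi(j)}).$$
We call $f_j$ the *mechanism* of $j$. The *parents* of $j$ are the earlier nodes on which $f_j$ depends. Every causal DAG model has this form for a topological order $\pi$, so working with permutations places no restriction on the graph.

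We write $f|_U$ for the marginal on $U$, and $-z$ for the set of nodes other than $z$. For a function $a$, let
$$\Delta_z a:=a(x_z,x_{-z})-a(x'_z,x_{-z}).$$
We say that $a$ is *free of* $x_z$ if $\Delta_z a=0$. A density *isolates* $z$ if it makes $X_z$ independent of $X_{-z}$.

### 2.2 Interventions

A density $f$ arises from a density $b$ by an *intervention on $O$ along $\pi$* if $f_j=b_j$ for all $j\notin O$. The intervention is *perfect* if, in addition, $f_j=q_j(x_j)$ for all $j\in O$, for some univariate densities $q_j$.

Let $f^{\mathrm{obs}}$ be the observational density and $\pi$ a causal order. The *on-target distribution* $f^*$ arises from $f^{\mathrm{obs}}$ by an intervention on a set $T$. It is never observed. Instead we have $m$ guides, and the density $f^k$ of guide $k$ arises from $f^*$ by an intervention on an unknown *off-target set* $O_k$:
$$f^k=\prod_{j\notin O_k}f^*_j\prod_{j\in O_k}f^k_j. \tag{1}$$

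In this notation, direct $\mathcal I$-faithfulness requires $f^k(x_j\mid x_S)\ne f^{\mathrm{obs}}(x_j\mid x_S)$ for all $j\in T\cup O_k$ and all $S\subseteq[p]\setminus\{j\}$. It appears below only to strengthen a negative result.

### 2.3 Related techniques

Off-target effects in screens have been removed by regression on predicted binding sites, under an additive model for the phenotype (Schmich et al., 2015). Our overlap condition resembles the majority rule for invalid instruments in linear models (Kang et al., 2016). Bravo-Hermsdorff et al. (2023) express unseen interventional densities as products and ratios of observed ones when the factorization is known.

Recursive elimination of nodes is a familiar strategy, used for instance under faithfulness by Mokhtarian et al. (2021) and under additive noise by Chen et al. (2023). The difficulty here is that an eliminated node need not be a true sink. We handle it with a form of Kuhn's (1953) theorem that a mixture of behavior strategies is equivalent to a behavior strategy.

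## 3 IDENTIFIABILITY WITH UNKNOWN OFF-TARGET EFFECTS

### 3.1 Preliminaries

An *explanation* of the data is a choice of $\pi$, $f^*$ and $O_1,\dots,O_m$ satisfying (1). We call $f^*$ *identifiable* under some assumptions if all explanations that satisfy them have the same $f^*$. We consider two settings.

**Assumption 1 (Minority).** Every node belongs to fewer than $m/2$ of the sets $O_k$.

This assumption needs no observational data and allows an arbitrary on-target effect.

**Assumption 2 (Knockout with a control).** The density $f^{\mathrm{obs}}$ is available, the on-target intervention is perfect, each $O_k$ is disjoint from $T$, and $\bigcap_k O_k=\emptyset$.

The set $T$ may be unknown in both settings.

If $\pi$ were known, Assumption 1 would let us recover each $f_j^*$ by a majority vote. However, neither the order nor the off-targets are identifiable.

**Example 1.** Let $f^*$ consist of three independent triples of $\pm1$-valued variables, each with mass function $(1+\tfrac12xyz)/8$. For $k=1,2,3$, let guide $k$ replace the mechanism of the last variable in triple $k$ by a fair coin. That triple becomes uniform whichever of its variables is last. The data therefore admit 27 choices of off-targets, with different DAGs.

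The question is whether votes taken along different orders must give the same answer.

### 3.2 Main results

For perfect off-target interventions, they must.

**Theorem 1.** *Suppose that the off-target interventions are perfect. Then $f^*$ is identifiable under Assumption 1, and also under Assumption 2.*

The proof is constructive and is given in Section 4. The theorem has the following consequence for structure learning.

**Corollary 1.** *Suppose that for each node $i$ we have guides that satisfy Assumption 2 with $T=\{i\}$ and have perfect off-target interventions. Then every mechanism, and hence the causal DAG, is identifiable. In particular, two guides per node with disjoint off-targets suffice.*

*Proof.* For $T=\{i\}$ we have $f_i^{\mathrm{obs}}=f^*(x_i)\,f^{\mathrm{obs}}(x)/f^*(x)$, and Theorem 1 identifies the right side. ∎

**Example 2 (Sharpness of the overlap conditions).** Let $p=1$. Suppose that $\lceil m/2\rceil$ guides have one density and the others have a different one. If a node may be hit by $\lceil m/2\rceil$ guides, then either density can be $f^*$.

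For Assumption 2, let $X_1$ and $X_2$ be dependent and $T=\{1\}$. Suppose every guide also knocks out node 2, so that $f^k=q_1(x_1)q_2(x_2)$. The two orders give the different answers $q_1(x_1)f^{\mathrm{obs}}(x_2\mid x_1)$ and $q_1(x_1)f^{\mathrm{obs}}(x_2)$.

For imperfect interventions, votes along different orders can disagree. The next theorem says by how much. Let $\chi^2(g\|f)=\int g^2/f-1$.

**Theorem 2.** *Consider the models with pairwise disjoint $O_k$, arbitrary off-target mechanisms, and $\chi^2(f^k\|f^*)\le\kappa$ for all $k$. Then*
$$\frac{\log(1+\kappa)}{m}\ \le\ \inf_{\hat f}\ \sup\ \chi^2(\hat f\,\|\,f^*)\ \le\ \frac{\kappa}{m}.$$
*Here the supremum is over these models, and $\hat f$ may use $f^{\mathrm{obs}}$, all the $f^k$, and all target sets. The pooled density $\bar f=\frac1m\sum_k f^k$ satisfies the upper bound. The lower bound holds already for linear Gaussian models on $m+1$ nodes with shift interventions and one off-target per guide, in which $f^{\mathrm{obs}}$ is faithful and direct $\mathcal I$-faithfulness holds.*

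*Proof.* For $k\ne l$, the function $f^kf^l/f^*$ is the density obtained by replacing the mechanisms on both $O_k$ and $O_l$. It therefore integrates to one, and
$$\chi^2(\bar f\|f^*)=\frac1{m^2}\sum_{k,l}\Big(\int\frac{f^kf^l}{f^*}-1\Big)=\frac1{m^2}\sum_k\chi^2(f^k\|f^*)\le\frac\kappa m.$$
The lower bound is proved in Supplementary Material A. ∎

Thus pooling has $L^1$ error at most $\sqrt{\kappa/m}$, and its $\chi^2$ error has the optimal constant as $\kappa\to0$. By the data processing inequality, the upper bound survives hidden variables and any measurement noise common to the guides.

The lower bound uses the fact that a Gaussian shift changes the log density additively. With one off-target per guide, additivity is the only obstruction. Call an off-target intervention at $j$ *interacting* if $a=\log(f^k_j/f^*_j)$ satisfies
$$\Delta_z a\ne0\ \Longrightarrow\ \Delta_j\Delta_z a\ne0\qquad\text{for all } z\ne j.$$
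This condition concerns a single mechanism, and it allows cancellation along paths. It holds for every *partial knockout* $f^k_j=(1-\lambda)f^*_j+\lambda q(x_j)$, which is the unreliable intervention of Eaton and Murphy (2007).

**Theorem 3.** *Suppose that $m\ge4$, that the sets $O_k$ are pairwise disjoint with $|O_k|\le1$, and that the off-target interventions are interacting. Then $f^*$ is identifiable.*

The theorem and the claim about partial knockouts are proved in Supplementary Material B.

## 4 ALGORITHM AND ITS CONSISTENCY

We prove Theorem 1 by building a permutation from back to front. The permutation need not be a causal order. We show that each step nevertheless recovers a correct factor of $f^*$ and leaves a smaller problem of the same kind.

### 4.1 Preliminaries

The first lemma shows that edges deleted by a perfect intervention cannot cancel in a full conditional distribution.

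**Lemma 1.** *Let $f$ and $f'$ arise from $b$ by perfect interventions on $O$ and $O'$ along $\pi$. Let $C$ be the set of children of $z$ in the factorization of $b$. Then*
$$f(x_z\mid x_{-z})=f'(x_z\mid x_{-z})\iff C\setminus O=C\setminus O'\ \text{ and }\ f_z=f'_z.$$
*In particular, if $f$ isolates $z$, then $C\subseteq O$.*

*Proof.* The full conditionals agree if and only if $\Delta_z\log f=\Delta_z\log f'$. Moreover,
$$\Delta_z\log f=\Delta_z\log f_z+\sum_{j\in C\setminus O}\Delta_z\log b_j,$$
and likewise for $f'$. This proves the backward implication.

Suppose that the full conditionals agree but the two sets differ. Let $j$ be the last node in their symmetric difference, and cancel the common terms. Every remaining term other than $\Delta_z\log b_j$ belongs to an earlier node, so it is free of $x_j$. Hence $\Delta_z\log b_j$ is free of $x_j$. Two proportional densities in $x_j$ are equal, so $\Delta_z\log b_j=0$, which contradicts $j\in C$. The sets therefore agree. It follows that $\Delta_z\log f_z=\Delta_z\log f'_z$, and normalization gives $f_z=f'_z$.

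For the last claim, take $O'=[p]$ and let $f'$ be the product of the marginals of $f$. ∎

Let $\nu=(\nu_j)$ be a family of positive univariate densities. A *$(\pi,O,\nu)$-weight* is a function
$$w(x)=\prod_{j\in O}\frac{\gamma_j(x_j\mid x_{\mathrm{pre}_\pi(j)})}{\nu_j(x_j)},$$
where the $\gamma_j$ are positive conditional densities. If $f$ arises from $b$ by a perfect intervention on $O$, then $b/f$ is such a weight, with $\nu$ the marginals of $f$. We write $\pi-z$ for $\pi$ with $z$ deleted. The next lemma is the form of Kuhn's theorem that we need.

**Lemma 2.** *If $w$ is a $(\pi,O,\nu)$-weight and $z$ is any node, then $\int w\,\nu_z\,dx_z$ is a $(\pi-z,\,O\setminus\{z\},\,\nu)$-weight.*

*Proof.* Put $\rho=\gamma_z$ if $z\in O$, and $\rho=\nu_z$ otherwise. List $O\setminus\{z\}$ in the order $\pi$ as $j_1,\dots,j_r$, and let
$$N_t=\int\rho\prod_{i\le t}\gamma_{j_i}\,dx_z,\qquad N_0=1.$$
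If $j_t$ precedes $z$, then $N_t=\prod_{i\le t}\gamma_{j_i}$. If $j_t$ follows $z$, then $\rho$ involves only predecessors of $j_t$. In both cases $N_t$ involves only $j_t$ and its predecessors other than $z$, and $\int N_t\,dx_{j_t}=N_{t-1}$. Thus $N_t/N_{t-1}$ is a conditional density for $j_t$ along $\pi-z$. Finally,
$$\int w\,\nu_z\,dx_z=\prod_{t=1}^r\frac{N_t/N_{t-1}}{\nu_{j_t}}.\qquad∎$$

Marginalizing a node usually spreads an intervention to its descendants. The next lemma gives testable conditions under which this does not happen.

**Lemma 3.** *Let $f$ arise from $b$ by a perfect intervention on $O$ along $\pi$. Suppose that $f(x_z\mid x_{-z})=b(x_z\mid x_{-z})$, or that $f$ isolates $z$. Then $f|_{-z}$ arises from $b|_{-z}$ by a perfect intervention on $O\setminus\{z\}$ along $\pi-z$, with the same densities $q_j$.*

*Proof.* Let $\nu$ be the marginals of $f$, so that $\nu_j=q_j$ for $j\in O$. In both cases,
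$$\frac{b|_{-z}}{f|_{-z}}=\int\frac bf\,\nu_z\,dx_z.$$
In the first case this holds because $b/f$ equals the left side. In the second it holds because $f=\nu_z\,f|_{-z}$. By Lemma 2, the left side is a $(\pi-z,O\setminus\{z\},\nu)$-weight.

Under $f$, each $j\in O\setminus\{z\}$ is independent of its predecessors. Its mechanism in $f|_{-z}$ is therefore $q_j$. Multiplying $f|_{-z}$ by the weight replaces these mechanisms by other conditional densities and leaves the rest unchanged. The product is $b|_{-z}$. By uniqueness of the factorization along $\pi-z$, the two marginals have the same mechanisms outside $O\setminus\{z\}$. ∎

### 4.2 Main results

For $U\subseteq[p]$ and $z\in U$, write $h^k=f^k(x_z\mid x_{U\setminus\{z\}})$, and define $h^{\mathrm{obs}}$ in the same way.

**Definition 1.** The node $z$ is *removable from $U$ with factor $h$* if every guide $k$ either has $h^k=h$ or isolates $z$ in $f^k|_U$, and in addition:

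- under Assumption 1, more than $m/2$ guides have $h^k=h$;
- under Assumption 2, either (a) $h=h^{\mathrm{obs}}$ and some guide has $h^k=h$, or (b) all guides have $h^k=h$ and isolate $z$.

> **Algorithm 1: Greedy off-target removal**
>
> **Input:** The densities $f^1,\dots,f^m$, together with $f^{\mathrm{obs}}$ under Assumption 2.
>
> **Output:** The on-target distribution.
>
> 1. Set $U:=[p]$.
> 2. While $U\neq\emptyset$, choose any removable $z\in U$, record its factor $h_z$, and delete $z$ from $U$.
> 3. Return $\prod_z h_z$.

Like UT-IGSP, the algorithm makes its choices using invariance and independence tests. In this section the tests are exact.

**Theorem 4.** *In either setting of Theorem 1, a removable node exists at every step. For every sequence of choices, Algorithm 1 returns $f^*$. It uses $O(mp^2)$ tests.*

*Proof.* Fix any explanation that satisfies the assumptions. We maintain the invariant that the marginals on $U$ satisfy the same assumptions, with $\pi$ restricted to $U$, on-target distribution $f^*|_U$, and target sets $T\cap U$ and $O_k\cap U$. Given the invariant, the last node of $U$ in the order $\pi$ is removable.

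Now let $z$ be any removable node, with factor $h$. We show that $h=f^*(x_z\mid x_{U\setminus\{z\}})$ and that deleting $z$ preserves the invariant. All densities below are marginals on $U$.

*Under Assumption 1.* Apply Lemma 1 with $b=f^*$, and let $A$ be the set of guides with $h^k=h$. The set $C\setminus O_k$ is the same for all $k\in A$. Since $|A|>m/2$, each node lies outside $O_k$ for some $k\in A$. The common set is therefore $C$.

Choose $l\in A$ with $z\notin O_l$. Then $f_z^l=f_z^*$, so Lemma 1 shows that $h$ is the full conditional of $z$ under $f^*$. Every guide now satisfies one of the hypotheses of Lemma 3, and the invariant follows.

*Under Assumption 2.* Apply Lemma 1 with $b=f^{\mathrm{obs}}$. The densities $f^*$ and $f^k$ arise from $b$ by perfect interventions on $T$ and $T\cup O_k$.

In case (a), choose $l$ with $h^l=h^{\mathrm{obs}}$. Lemma 1 gives $C\cap T=\emptyset$ and $f_z^l=f_z^{\mathrm{obs}}$. The mechanism $f_z^*$ equals $f_z^l$ if $z\in T$, and equals $f_z^{\mathrm{obs}}$ otherwise. So $f_z^*=f_z^{\mathrm{obs}}$, and the full conditional of $z$ under $f^*$ is $h^{\mathrm{obs}}=h$.

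In case (b), Lemma 1 gives $C\subseteq\bigcap_k(T\cup O_k)=T$. Choose $l$ with $z\notin O_l$. Then $f_z^l=f_z^*$, so the full conditional of $z$ under $f^*$ is $h^l=h$.

In both cases Lemma 3 applies to $f^*$ and to every $f^k$. It preserves the densities $q_j$, so the invariant follows.

The chain rule now gives $\prod_z h_z=f^*$. Checking one node takes $O(m)$ tests, since a majority can be found with $O(m)$ comparisons (Boyer and Moore, 1991). At most $p^2$ such checks are made. ∎

The algorithm sees only the data, and the explanation in the proof was arbitrary. This proves Theorem 1.

**Remark 1.** With $m$ guides per node, Corollary 1 recovers any DAG with $O(mp^3)$ tests. Learning from observational independence tests requires exponentially many tests in the worst case, even under faithfulness (Franquesa Monés et al., 2026).

## 5 FINITE-SAMPLE RESULTS

A weak off-target effect cannot be detected reliably, so exact tests are not available in practice. Moreover, invariance tests with continuous conditioning variables need regularity assumptions (Lee et al., 2024). In this section the variables take finitely many values, and we estimate $f^*$ without deciding which effects are present.

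**Assumption 3.** The off-target interventions are perfect, satisfy Assumption 1, and have $|O_k|\le\ell$. For some $\alpha>0$, we have $f^*(x_j\mid x_{-j})\ge\alpha$ for all $j$, and $f^k_j\ge\alpha$ for $j\in O_k$.

This assumption keeps the variables away from determinism. It puts no lower bound on the strength of any edge or intervention.

### 5.1 Stability

The true weights $w_k=f^*/f^k$ make all the reweighted guides $f^kw_k$ agree. We show that any weights of the same form that nearly achieve this are nearly correct.

A *candidate* is a family of $(\pi',O'_k,q'^k)$-weights $w'_k$, $k\in[m]$, with a common order $\pi'$. We require that the sets $O'_k$ satisfy Assumption 1 and have size at most $\ell$, and that all conditional densities and all $q'^k_j$ are at least $\alpha$. The *discrepancy* of a candidate is the largest of the numbers
$$\|f^kw'_k-f^1w'_1\|_1,\qquad \big\|q'^k_j-f^k|_{\{j\}}\big\|_1\qquad(k\in[m],\ j\in O'_k). \tag{2}$$
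Under $f^*$, a conditional probability of $X_j$ given any set of variables is an average of full conditionals, so it is at least $\alpha$. The true weights therefore form a candidate with discrepancy zero.

**Theorem 5.** *Under Assumption 3, a candidate with discrepancy $\varepsilon$ satisfies*
$$\|f^1w'_1-f^*\|_1\le C\varepsilon,$$
*where $C$ depends only on $\alpha$, $\ell$ and $m$.*

The constant is independent of $p$ and of the DAG. The proof is in Supplementary Material C.

### 5.2 Uniform consistency

**Theorem 6.** *Suppose that Assumption 3 holds and that each off-target node has at most $d$ parents under $f^*$. From $n$ independent samples per guide, one can compute a weight $\hat w_1$ such that, for every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\|f^1\hat w_1-f^*\|_1\le C'\sqrt{\frac{\log(2p/\beta)}{n}}.$$
*Here $C'$ depends only on $\alpha,\ell,m,d$. When these are fixed, the running time is polynomial in $p$ and $n$.*

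*Proof.* Consider candidates whose conditional densities have at most $d$ parents. Each involves a set $S'$ of at most $s=m\ell(d+1)$ variables. Let $S$ be this set for the true weights.

The first norm in (2) equals
$$\max_{U\supseteq S',\ |U|\le2s}\big\|f^k|_U\,w'_k-f^1|_U\,w'_1\big\|_1.$$
Indeed, marginalization cannot increase the norm. Equality holds for $U=S\cup S'$, because the difference in (2) is $f^*$ times a function of $x_U$.

Define the empirical discrepancy by substituting empirical marginals in this expression and in the second norm in (2). Minimize it to within $1/n$. There are polynomially many choices of variables and orders, and for each choice the objective is Lipschitz in boundedly many parameters. A grid search therefore takes polynomial time.

A marginal on at most $2s$ variables has at most $N=\alpha^{-2s}$ cells. Hoeffding's inequality, with a union bound over guides, marginals and sets of cells, shows that all these empirical marginals have $L^1$ error at most $\eta$, except with probability
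$$m(p+1)^{2s}\,2^N e^{-n\eta^2/2}.$$
All candidate weights are at most $\alpha^{-\ell}$. On this event, the empirical and true discrepancies therefore differ by at most $2\alpha^{-\ell}\eta$. The selected candidate has discrepancy at most $4\alpha^{-\ell}\eta+1/n$. Choose $\eta$ to make the failure probability $\beta$, and apply Theorem 5. ∎

**Remark 2.** The degree bound concerns only the off-target nodes, and the rest of the DAG may be dense. For any bounded phenotype $\varphi(X)$, averaging $\varphi\hat w_1$ over $n$ fresh samples from guide 1 estimates $\mathbb E_{f^*}\varphi$ at the same rate. If the sampling distributions are only within $\eta_0$ of the $f^k$ in $L^1$, the same proof adds $O(\eta_0)$ to the error.

## 6 DISCUSSION

We showed that redundancy among guides can take the place of faithfulness. Perfect off-target effects can be removed exactly and efficiently, even when neither they nor the graph are identifiable. For general imperfect effects, no method improves on the worst-case rate of pooling.

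The exact results assume positive densities, no latent confounding, and a common on-target mechanism. In particular, an off-target knockout is modeled as an independent draw from a positive density, and not as a point mass. The constant in Theorem 5 grows rapidly with $m\ell$, and we have not evaluated the methods empirically. It would be interesting to improve this constant and to decide whether several partial knockouts per guide can be removed exactly.

# Supplementary Material

## A The Lower Bound in Theorem 2

**Two explanations.** Index the nodes by $0,\dots,m$. Let $u\in\mathbb R^{m+1}$ be a unit vector with positive entries such that
$$y_i:=\tfrac12-\sum_{j<i}u_j^2\ne0\qquad(0\le i\le m+1).$$
Let $\xi\sim\mathcal N(\theta,I)$, and let $\xi'=\xi-2\langle u,\xi\rangle u$ be its reflection. Both vectors have independent coordinates. Define
$$X_i=\sum_{j<i}u_j\xi_j+\frac{y_i}{u_i}\,\xi_i=\frac{y_{i+1}}{u_i}\,\xi'_i-\sum_{j>i}u_j\xi'_j. \tag{3}$$
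The second equality holds because the coefficient vector of $\xi$ has inner product $1/2$ with $u$, so reflecting it subtracts $u$.

Both representations in (3) are triangular and invertible. Along the order $0,\dots,m$, the mechanism of $i$ depends on $\theta$ only through $\mathbb E\xi_i$. Along the reverse order, it depends on $\theta$ only through $\mathbb E\xi'_i$.

Fix $t>0$. For $k=0,\dots,m$, let $f^k$ be the law of $X$ when $\theta=(t/u_k)e_k$, and put $f^{\mathrm{obs}}=f^0$. Let $g$ and $g'$ be the laws for $\theta=0$ and $\theta=2tu$.

Along the forward order, $f^k$ differs from $g$ only in mechanism $k$. Also, $\mathbb E\xi'$ equals $(t/u_k)e_k-2tu$ under $f^k$ and $-2tu$ under $g'$. So along the reverse order, $f^k$ differs from $g'$ only in mechanism $k$. Thus $g$ and $g'$ are both on-target distributions for the same data, with the same targets $T=\{0\}$ and $O_k=\{k\}$. Moreover,
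$$\chi^2(f^k\|g)=\chi^2(f^k\|g')=e^{t^2/u_k^2}-1.$$
We take $t^2=\log(1+\kappa)\min_{k\ge1}u_k^2$, so that both models belong to the class.

**The error.** The statistic $Z=\langle u,\xi\rangle$ is a function of $X$. It has variance one under $g$ and $g'$, with means $0$ and $2t$. By Cauchy–Schwarz, every density $\hat f$ for which both divergences are finite satisfies
$$\max\{\chi^2(\hat f\|g),\,\chi^2(\hat f\|g')\}\ge\max\{(\mathbb E_{\hat f}Z)^2,\,(\mathbb E_{\hat f}Z-2t)^2\}\ge t^2.$$
As $u\to(0,m^{-1/2},\dots,m^{-1/2})$, we have $t^2\to\log(1+\kappa)/m$. It remains to verify the two faithfulness conditions for a dense set of $u$.

**Observational faithfulness.** By (3), the covariance matrix is $D+\frac12\mathbf 1\mathbf 1^\top$, where $D$ is diagonal with nonzero entries $y_iy_{i+1}/u_i^2$. By the Sherman–Morrison formula, the inverse of each principal submatrix has no zero entry off the diagonal. No partial correlation vanishes, so $f^{\mathrm{obs}}$ is faithful to the complete DAG in either order.

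**Direct $\mathcal I$-faithfulness.** Fix $k\ge1$ and put $\mu=(\mathbb E_{f^k}X-\mathbb E_{f^0}X)/t$. By (3),
$$\mu_0=-\frac1{2u_0^2},\qquad\mu_k=\frac{y_k}{u_k^2}-1,\qquad\mu_i\in\{-1,0\}\ \text{ otherwise}.$$
For $j\in\{0,k\}$ and a set $S$ not containing $j$, the conditional mean of $X_j$ given $X_S$ changes by $t$ times
$$\mu_j-\tfrac12\mathbf 1^\top\mathrm{Cov}(X_S)^{-1}\mu_S. \tag{4}$$
This is a rational function of $(u_0^2,\dots,u_m^2)$ on the simplex.

Let $u_j\to0$ while the other coordinates converge to an admissible vector for the construction with node $j$ deleted. Then $|\mu_j|\to\infty$, while $\mu_S$ and $\mathrm{Cov}(X_S)^{-1}$ converge. Hence (4) is not identically zero. There are finitely many choices of $(k,j,S)$, so all the expressions (4) are nonzero on a dense set of $u$. ∎

## B Interacting Off-Target Effects

*Proof of Theorem 3.* Take two explanations, with orders $\pi,\pi'$, on-target distributions $g,g'$, and off-targets $j_k,j'_k$. If an off-target set is empty, treat its off-target as coming after every node. Put $a_k=\log(f^k/g)$ and $a'_k=\log(f^k/g')$. Then $a_k$ involves only $j_k$ and its predecessors in $\pi$, and likewise for $a'_k$. For every $k$,
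$$v:=\log(g/g')=a'_k-a_k.$$
Suppose $g\ne g'$. Then the set $Z$ of variables on which $v$ depends is nonempty. Let $y$ and $y'$ be its last elements in $\pi$ and $\pi'$. We make two observations.

1. No guide has both $j_k>_\pi y$ and $j'_k>_{\pi'}y'$. Otherwise $g|_Z=f^k|_Z=g'|_Z$. Since $g/g'$ is a function of $x_Z$, this would give $g=g'$.
2. If $j_k<_\pi y$, then $j'_k\in Z$. Indeed, $\Delta_ya'_k=\Delta_yv\ne0$. Either $j'_k=y$, or the interaction condition gives $\Delta_{j'_k}\Delta_yv\ne0$. Symmetrically, $j'_k<_{\pi'}y'$ implies $j_k\in Z$.

Discard the guides with $j_k=y$ or $j'_k=y'$. There are at most two. By the two observations, every remaining guide has both $j_k<_\pi y$ and $j'_k<_{\pi'}y'$. Since $m\ge4$, we can choose remaining guides $k,l$ with $j_k<_\pi j_l$.

Both $a'_k$ and $a'_l$ are free of $x_{y'}$, so
$$\Delta_{y'}a_k=\Delta_{y'}a_l=-\Delta_{y'}v\ne0.$$
In particular $y'\le_\pi j_k<_\pi j_l$. The interaction condition for $a_l$ then gives $\Delta_{j_l}\Delta_{y'}v\ne0$. But $\Delta_{y'}v=-\Delta_{y'}a_k$ is free of $x_{j_l}$, a contradiction. ∎

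**Partial knockouts are interacting.** Here $a=\log(1-\lambda+\lambda q/f_j^*)$. Wherever $\Delta_za$ is nonzero, its sign is opposite to that of $\Delta_zf_j^*$. The latter integrates to zero in $x_j$, so $\Delta_za$ cannot be a nonzero constant in $x_j$. Thus $\Delta_j\Delta_za=0$ implies $\Delta_za=0$.

## C Stability

We first compare two families of weights on a fixed number of variables.

**Lemma 4.** *Consider $r$ variables with finitely many values. For $k\in[m]$, let $w_k$ be a $(\pi,O_k,\nu^k)$-weight and $w'_k$ a $(\pi',O'_k,\nu^k)$-weight. Suppose that both families of sets satisfy Assumption 1. If a function $v$ satisfies*
$$|\log(w'_k/w_k)-v|\le\delta\qquad\text{for all }k,$$
*then $|v|\le5^{r^2}\delta$.*

*Proof.* We use induction on $r$. For $r=0$, all weights equal one. For $r\ge1$, let $z$ be last in $\pi'$, and let $A=\{k:z\notin O'_k\}$. Then $|A|>m/2$. For $k\in A$, the weight $w'_k$ is free of $x_z$, so
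$$|\Delta_z\log w_k+\Delta_zv|\le2\delta. \tag{5}$$

Write $\Delta_z\log w_k=\sum_{j\ge_\pi z}\tau^k_j$, where $\tau_j^k$ is the contribution of the factor for $j$ and is zero for $j\notin O_k$. For $j>_\pi z$, put $B_j=\max_{k\in A}\|\tau_j^k\|_\infty$.

Fix $j>_\pi z$ and $k\in A$, and choose $l\in A$ with $j\notin O_l$. By (5),
$$\Big|\sum_i(\tau_i^k-\tau_i^l)\Big|\le4\delta.$$
The terms before $j$ are free of $x_j$, and $\tau_j^l=0$. So the oscillation of $\tau_j^k$ in $x_j$ is at most $8\delta+4\sum_{i>_\pi j}B_i$. As a function of $x_j$, $\tau_j^k$ is the log ratio of two probability vectors. It takes both a nonnegative and a nonpositive value, so its absolute value is at most its oscillation. Hence
$$B_j\le4\Big(2\delta+\sum_{i>_\pi j}B_i\Big).$$
Working backward along $\pi$ gives $2\delta+\sum_{j>_\pi z}B_j\le2\cdot5^{r-1}\delta$. Applying (5) to a guide $l\in A$ with $z\notin O_l$, we obtain
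$$|\Delta_zv|\le2\cdot5^{r-1}\delta.$$

Let $\bar v$ be $v$ with $x_z$ fixed at any value, and put $\delta'=3\cdot5^{r-1}\delta$. For every $k\in[m]$,
$$e^{\bar v-\delta'}w_k\le w'_k\le e^{\bar v+\delta'}w_k.$$
Average these inequalities over $x_z$ with respect to $\nu_z^k$. By Lemma 2, we obtain an instance on $r-1$ variables, so $|\bar v|\le5^{(r-1)^2}\delta'$. Therefore
$$|v|\le\big(3\cdot5^{(r-1)^2}+2\big)5^{r-1}\delta\le5^{r^2}\delta.\qquad∎$$

*Proof of Theorem 5.* Let $W=\bigcup_k(O_k\cup O'_k)$ and $r=|W|\le2m\ell$. Let $\nu^k$ be the marginals of $f^k$. They are at least $\alpha$, because every mechanism of $f^k$ is.

Obtain $w''_k$ from $w'_k$ by replacing $q'^k$ with $\nu^k$. The second bound in (2) gives
$$|\log(w''_k/w'_k)|\le\ell\varepsilon/\alpha.$$
Put $R_k=w'_k/w_k$. Then $R_k\in[\alpha^{2\ell},\alpha^{-2\ell}]$ and $f^kw'_k=f^*R_k$. The first bound in (2) therefore reads
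$$\mathbb E_{f^*}|R_k-R_1|\le\varepsilon.$$

Fix the values $y$ of the variables outside $W$. Then $w_k(\cdot,y)$ and $w''_k(\cdot,y)$ are weights on $W$. They satisfy the hypothesis of Lemma 4 with $v=\log R_1(\cdot,y)$ and
$$\delta(y)=\frac{\ell\varepsilon}{\alpha}+\alpha^{-2\ell}\sum_k\sum_{x_W}|R_k-R_1|(x_W,y).$$
By the chain rule, $f^*(x_W\mid y)\ge\alpha^r$. Thus
$$\mathbb E_{f^*}\delta(Y)\le\big(\ell/\alpha+m\alpha^{-2\ell-r}\big)\varepsilon.$$
Finally, Lemma 4 gives
$$\|f^1w'_1-f^*\|_1=\mathbb E_{f^*}|R_1-1|\le\alpha^{-2\ell}\,\mathbb E_{f^*}|\log R_1|\le\alpha^{-2\ell}\,5^{r^2}\big(\ell/\alpha+m\alpha^{-2\ell-r}\big)\varepsilon.$$
Since $r\le2m\ell$, the constant depends only on $\alpha$, $\ell$ and $m$. ∎
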